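\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Decentralized Coded Caching with Shared Caches: A Short Proof of
the Optimal Delivery Time with Uncoded Prefetching for $N\geq K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a shared cache network, $K$ users request files from a library of $N$
files, and each user reads one of $\Lambda$ caches. Peter and Rajan found
the optimal worst-case delivery time for large files when every cache
independently stores a uniformly random fraction $M/N$ of every file. We
give a short, self-contained proof of their theorem. Call a bit requested
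at cache $n$ fresh if none of the caches $1,\ldots,n$ stores it, the caches
being ordered by decreasing number of users. Up to lower-order terms, each
coded message is as long as its first summand, and the first summands
together list exactly the fresh bits. For distinct demands, a pigeonhole
argument shows that no broadcast is shorter than this list. One count
therefore gives both bounds, without enumerating transmissions and without
any result from index coding or information theory. The proof covers all
association profiles, all $M\in[0,N]$ and nonlinear delivery. The converse
requires $N\geq K$. This condition is implicit in the original theorem, and
we show that the formula fails without it whenever $M<N$.
\end{abstract}

\section{Introduction}
A caching system stores parts of a library near its users before their
requests are known, so that less has to be sent afterwards. Maddah-Ali and
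Niesen showed that the stored contents allow one coded transmission to
serve several different requests \cite{mn1}, even when the caches are
filled independently at random \cite{mn2}.

In a shared cache network, several users read the same cache, and the
delivery time depends on how many users each cache serves. Parrinello,
\"Unsal and Elia determined this dependence for centralized uncoded
placement \cite{pue}. Peter and Rajan did so for the decentralized random
placement \cite[Theorem~1]{pr}. This paper gives a simpler proof of the
latter theorem.

\subsection{Related Work}
The proof in \cite{pr} computes two quantities separately and finds them
equal. For achievability, it divides the delivery into rounds, counts the
transmissions of each size in each round, and transforms the total by an
identity from \cite{pue}. For the converse, it bounds the min-rank of an
index coding problem by the generalized independence number, and evaluates
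a second double sum.

Dutta and Thomas \cite{dt} obtained the same delivery time. The closest
proof to ours, and the simplest earlier one that we know, is the
single-access case of the work of Dutta, Thomas and Rajan \cite{dtr}, which
recovers the result of \cite{dt} in the closed form \eqref{eq:main} below.
It avoids rounds by grouping the transmissions according to their first
cache. It still evaluates each bound as a sum over subsets of caches, and
its converse, stated for linear schemes, rests on the generalized
independence number.

For dedicated caches of unequal sizes, Wang \emph{et al.} \cite{wltl}
observed that the longest summand of a zero-padded message belongs to its
first user. They derive their rate from a multiple sum by induction, and
then interpret it as the number of requested bits missed by the first $k$
caches, summed over users $k$. Here that interpretation becomes the proof.
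The expression \eqref{eq:main} also arises from the erasure channel formula
of Ghorbel, Kobayashi and Yang \cite[Corollary~1]{gky} on taking no
erasures and file sizes proportional to the numbers of users. Their proof
uses a multi-phase feedback scheme and entropy inequalities.

The ingredients that we use are known. The XOR delivery and the merging of
the users of a cache into one user come from \cite{mn2}. Our fresh bits
form the independent set of \cite{pr}. Our converse is a direct counting
proof, for that set, of the acyclic subgraph bound of Bar-Yossef
\emph{et al.} \cite{bbjk}. Bounds of this type were applied to caching in
\cite{wtp,yma}.

\subsection{Contributions}
The simplification lies in the analysis of the scheme.
\begin{itemize}
\item We identify the first summands of the coded messages with the bits
used in the converse, for every placement; see \eqref{eq:key}. This
replaces both subset sums of the earlier proofs by the fact that $n$
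independent caches all miss a bit with probability $(1-M/N)^n$
(Section~\ref{sec:scheme}).
\item The converse compares two libraries directly. It needs no
hypergraph, min-rank or entropy, and it applies to nonlinear delivery
(Section~\ref{sec:converse}).
\end{itemize}
No cited result is used in any proof. Binomial coefficients are needed only
to rewrite the answer in the form given in \cite{pr}.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $q=M/N$, and take $0^0=1$. The length of
a bit string $V$ is $|V|$. The symbol $\oplus$ denotes bitwise XOR after
the shorter strings are padded with zeros. Limits are taken as the file
size $F\to\infty$ with all other parameters fixed. A random quantity $R$ is
$o(F)$ if $\mathbb{E}|R|/F\to0$.

\subsection{Paper Outline}
Sections~\ref{sec:model} and~\ref{sec:prelim} set up the model and count
the fresh bits. Section~\ref{sec:main} states the theorem, which is proved
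in Sections~\ref{sec:scheme} and~\ref{sec:converse}. Section~\ref{sec:ex}
gives an example. The Appendix settles the scope of the theorem and is not
needed for its proof.

\section{System Model}\label{sec:model}
A server holds files $W^1,\ldots,W^N\in\{0,1\}^F$ and reaches $K$ users
over a noiseless broadcast link. There are $\Lambda$ caches of $MF$ bits
each, where $M\in[0,N]$. The system works in three phases.

\emph{a) Placement phase:} Each cache, independently of the others, stores
a uniformly random set of $\lfloor qF\rfloor$ bits of each file.

\emph{b) User-to-cache association phase:} User $k$ is attached to a cache
$c(k)$, without regard to the placement. Cache $n$ receives $\cL_n\geq0$
users. The caches are numbered so that the profile
$\cL=(\cL_1,\ldots,\cL_\Lambda)$ satisfies
$\cL_1\geq\cdots\geq\cL_\Lambda$.

\emph{c) Delivery phase:} Given a demand vector $d\in[N]^K$, the server
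broadcasts a bit string. User $k$ must recover $W^{d_k}$ from this string
and the contents of cache $c(k)$. As usual, the stored positions, the
association and $d$ are known to all parties.

\emph{Performance measure:} For a realization of the placement, let
$\ell(d)$ be the least length of a broadcast code, linear or not, that
serves $d$ for all contents of the files. The optimal worst-case delivery
time $T_D^*(\cL)$ is the limit of $\max_d\ell(d)/F$ in mean, and hence in
probability. Its existence is part of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Subfiles}
For $\cA\subseteq[\Lambda]$, let $W^i_{\cA}$ consist of the bits of $W^i$
that are stored in the caches of $\cA$ and in no others. We include a proof
of the usual law of large numbers.

\begin{lem}\label{lem:lln}
$|W^i_{\cA}|=p_{|\cA|}F+o(F)$, where $p_a=q^a(1-q)^{\Lambda-a}$.
\end{lem}
\begin{proof}
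A cache stores a given bit with probability tending to $q$. Of two given
bits of a file, it stores both with probability tending to $q^2$, and
neither with probability tending to $(1-q)^2$. Since the caches are
independent, the first two moments of $|W^i_{\cA}|/F$ tend to $p_{|\cA|}$
and $p_{|\cA|}^2$. Its variance therefore tends to zero.
\end{proof}

The numbers of subfiles and of demand vectors do not depend on $F$, so all
$o(F)$ terms below are uniform in $d$.

\subsection{Fresh Bits}
A bit of $W^{d_k}$ is \emph{fresh for user $k$} if none of the caches
$1,\ldots,c(k)$ stores it. Let $h(d)$ be the number of fresh bits, summed
over the users. Lemma~\ref{lem:lln}, applied to the first $n$ caches alone
with $\cA=\emptyset$, shows that a user of cache $n$ has $(1-q)^nF+o(F)$
fresh bits. Hence
\begin{equation}\label{eq:fresh}
h(d)=F\sum_{n=1}^{\Lambda}\cL_n(1-q)^n+o(F).
\end{equation}

\section{Main Result}\label{sec:main}
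\begin{thm}[Peter and Rajan \cite{pr}]\label{thm:main}
Let $N\geq K$ and $M\in[0,N]$. Under the decentralized uncoded placement of
Section~\ref{sec:model}, every profile $\cL$ satisfies
\begin{equation}\label{eq:main}
T_D^*(\cL)=\sum_{n=1}^{\Lambda}\cL_n(1-q)^n,\qquad q=\frac MN.
\end{equation}
Equivalently, $T_D^*(\cL)$ equals
\begin{equation}\label{eq:orig}
\frac{N-M}{M}\sum_{s=1}^{\Lambda}
\left[\sum_{n=1}^{\Lambda-s+1}\cL_n\binom{\Lambda-n}{s-1}\right]
q^s(1-q)^{\Lambda-s},
\end{equation}
which is read by continuity at $M=0$.
\end{thm}
\begin{proof}
Section~\ref{sec:scheme} shows that $\ell(d)\leq h(d)+o(F)$ for every $d$.
Section~\ref{sec:converse} shows that $\ell(d)\geq h(d)$ when the entries
of $d$ are distinct, and such a $d$ exists because $N\geq K$. With
\eqref{eq:fresh}, this gives \eqref{eq:main}. Finally, putting $j=s-1$, the
coefficient of $\cL_n$ in \eqref{eq:orig} is
\[
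(1-q)^n\sum_{j=0}^{\Lambda-n}\binom{\Lambda-n}{j}q^j(1-q)^{\Lambda-n-j},
\]
which equals $(1-q)^n$ by the binomial theorem.
\end{proof}

\begin{rem}
The statement in \cite{pr} does not list the condition $N\geq K$, but its
converse uses $K$ distinct demands. The Appendix shows that the formula is
false whenever $N<K$ and $M<N$, while for $M=N$ the delivery time is
trivially zero. So no case in which the formula holds is left out.
\end{rem}

\section{Decentralized Coded Caching Scheme}\label{sec:scheme}
Fix any demand vector $d$, with or without repetitions.

\subsection{Delivery Phase}
For $\lambda\in\cS\subseteq[\Lambda]$, let $V_{\lambda,\cS}$ be the
concatenation of the subfiles $W^{d_k}_{\cS\setminus\{\lambda\}}$ over the
users $k$ of cache $\lambda$, in increasing order of $k$. For each nonempty
$\cS\subseteq[\Lambda]$, the server sends
\[
X_{\cS}=\bigoplus_{\lambda\in\cS}V_{\lambda,\cS}.
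\]

\subsection{Decoding Procedure}
A user $k$ of cache $\lambda$ lacks the subfiles $W^{d_k}_{\cA}$ with
$\lambda\notin\cA$. Put $\cS=\cA\cup\{\lambda\}$. Cache $\lambda$ stores
every summand $V_{\mu,\cS}$ with $\mu\neq\lambda$, because
$\lambda\in\cS\setminus\{\mu\}$. The user cancels these from $X_{\cS}$ and
obtains $V_{\lambda,\cS}$, which contains $W^{d_k}_{\cA}$.

\subsection{Delivery Time Calculation}
By Lemma~\ref{lem:lln},
$|V_{\lambda,\cS}|=\cL_\lambda\,p_{|\cS|-1}F+o(F)$. In the main term only
$\cL_\lambda$ depends on $\lambda$, and it is largest at
$\lambda=\min\cS$. Thus each message is as long as its first summand:
\[
|X_{\cS}|=|V_{\min\cS,\cS}|+o(F).
\]
The sets $\cS$ with $\min\cS=n$ are exactly the sets $\cA\cup\{n\}$ with
$\cA\cap[n]=\emptyset$. Their first summands therefore list, once each, the
fresh bits of each user of cache $n$. Hence
\begin{equation}\label{eq:key}
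\sum_{\cS\neq\emptyset}|V_{\min\cS,\cS}|=h(d),
\end{equation}
and so $\ell(d)\leq h(d)+o(F)$.

\section{Converse}\label{sec:converse}
Fix any placement and a demand vector $d$ with distinct entries. Each fresh
bit is then requested by exactly one user, so the fresh bits occupy $h(d)$
different positions of the library. Fix the values at all other positions.
This leaves $2^{h(d)}$ possible libraries, and we claim that any two of
them need different broadcasts.

Among the users whose requested files differ in the two libraries, choose a
user $k$ with the smallest $c(k)$. Every position at which the libraries
differ is fresh for some user $k'$ with $c(k')\geq c(k)$, so cache $c(k)$
does not store it. User $k$ thus sees the same cache contents in both
cases, but has to output different files. The two broadcasts must differ.

It follows that $2^{\ell(d)}\geq2^{h(d)}$, which completes the proof of
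Theorem~\ref{thm:main}.

\section{Example}\label{sec:ex}
Take $K=N=4$, $\Lambda=M=2$, $\cL=(3,1)$ and $d=(1,2,3,4)$, with users
$1,2,3$ at cache $1$, as in \cite{pr}. The server sends
\begin{align*}
X_{\{1\}}&=(W^1_\emptyset,W^2_\emptyset,W^3_\emptyset),\qquad
X_{\{2\}}=W^4_\emptyset,\\
X_{\{1,2\}}&=(W^1_{\{2\}},W^2_{\{2\}},W^3_{\{2\}})\oplus W^4_{\{1\}}.
\end{align*}
Every subfile shown is fresh except $W^4_{\{1\}}$, which adds no length.
Asymptotically, half a file is fresh for each of the first three users and
a quarter of a file for the fourth. The delivery time is $7/4$.

\section{Conclusion}
For distinct demands under the decentralized random placement, the optimal
broadcast length is the number of fresh bits, up to $o(F)$. The same bits
determine the length of the scheme and force the lower bound. Counting them
once gives the theorem of Peter and Rajan for $N\geq K$. We do not
determine the optimal delivery time for $N<K$.

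\section*{Appendix}
\subsection{The condition $N\geq K$ is necessary}
Let $N<K$ and $M<N$. The messages $X_{\{\lambda\}}$ carry the $K$ subfiles
$W^{d_k}_\emptyset$ and nothing else. Send the $N$ subfiles
$W^i_\emptyset$ in their place. Every user still decodes, and for every
demand the broadcast is shorter by $(K-N)(1-q)^\Lambda F+o(F)$ bits. This
achieves a worst-case delivery time strictly below \eqref{eq:main}.

\subsection{Other decentralized uncoded placements}
For $N\geq K$, the value \eqref{eq:main} is also optimal over all
placements in which the caches draw their sets of at most $MF$ stored
positions independently from a common distribution. The following averaging
argument follows the approach of \cite{yma} for dedicated caches.

Let $r_b$ be the probability that a cache stores position $b$. The average
of $r_b$ over the $NF$ positions is at most $q$. Draw $d$ uniformly from
the vectors with distinct entries, independently of the placement. Each
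$d_k$ is then uniform on $[N]$. Since Section~\ref{sec:converse} applies to
every placement,
\begin{align*}
\mathbb{E}\max_{d'}\ell(d')\geq\mathbb{E}\,h(d)
&=\sum_{n=1}^{\Lambda}\frac{\cL_n}{N}\sum_b(1-r_b)^n\\
&\geq F\sum_{n=1}^{\Lambda}\cL_n(1-q)^n.
\end{align*}
The last step holds because $r\mapsto(1-r)^n$ is convex and decreasing on
$[0,1]$.

\subsection{Decoding with a probability of error}
Let the library be uniformly random, let $d$ have distinct entries, and
consider a code of length $\ell$. Fix the bits that are not fresh. By the
argument of Section~\ref{sec:converse}, the libraries on which all users
decode correctly have different broadcasts. They therefore form a fraction
at most $2^{\ell-h(d)}$ of the possibilities. If the probability that some
user fails is at most $\varepsilon<1$, then
$\ell\geq h(d)+\log_2(1-\varepsilon)$. So Theorem~\ref{thm:main} is
unchanged when any fixed error probability $\varepsilon<1$ is allowed.

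\end{document}
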